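# A Tractability Dichotomy for a Class of Sequencing Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the partially observable Markov decision problem (POMDP) in which products are offered, one at a time, to a customer of unknown profile. Rusmevichientong and Van Roy showed that it can be solved efficiently when the logarithms of the rejection probabilities span a space of fixed dimension $K$. We prove a converse. Under the exponential time hypothesis, a smooth response model, together with two unrestricted profiles, can be solved to accuracy $\epsilon$ in time polynomial in the input size and $1/\epsilon$ if and only if this dimension is finite. Under the strong form of the hypothesis, the best exponent of $1/\epsilon$ is $K/2+O(1)$ for every such model. It follows that logit, probit and linear responses with three features are intractable, even without the additional profiles.

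## 1 Introduction

A retailer offers products to a customer until a sale is made. Each rejection changes the retailer's belief about the customer's profile, so the choice of sequence is a POMDP. Such problems are hard in general [13], but Rusmevichientong and Van Roy [15] found a condition that makes this one tractable. If the logarithms of the rejection probabilities are combinations of $K$ fixed functions of the profile, then every posterior is described by $K$ numbers. A grid of $O((\epsilon^{-1}\ln\epsilon^{-1})^K)$ points then yields an $\epsilon$-optimal policy.

The noisy-OR model meets this condition, while the logit and probit models do not. Extension to broader classes was left for future work in [15].

We show that, among smooth models, the class cannot be enlarged. Call the dimension spanned by the log-probabilities the *log-rank* of the model. We prove that finite log-rank is necessary for tractability, provided that tractability must survive the addition of two arbitrary customer profiles. Some such proviso is needed in general, but none is needed for generalized linear models with at least three features.

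For every model of log-rank $K$, we also locate the best exponent of $1/\epsilon$ between $(K-3)/2$ and $K/2+1$. Without the additional profiles, our algorithm halves the exponent of [15]. The lower bounds hold for every fixed discount factor and rest on standard hypotheses about satisfiability.

These results are a computational counterpart of the Pitman–Koopman–Darmois theorem [10], by which only exponential families have sufficient statistics of fixed dimension. That theorem rules out exact compression of beliefs, but leaves open whether some other algorithm is efficient.

Hsu, Lee and Rong [7] showed that a small covering number of the reachable beliefs suffices for planning. Lower bounds such as those of Chow and Tsitsiklis [4] and Golowich, Moitra and Rohatgi [6] design hard dynamics within a large class. Here the response model is given, and hard instances must be found inside it. Liu [11] proves a dichotomy for one-shot Bayesian choice in which the signal process, rather than being fixed, is arbitrary. For related sequencing problems, Brubach et al. [3] treat independent responses, and Penumatsa and Udwani [14] give constant-factor approximations for correlated ones.

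Section 2 formulates the problem, and Section 3 states the results. We give the algorithm in Section 4 and prove the lower bounds in Section 5. Section 6 applies them to advertising models and to Bayesian experimentation, and Section 7 lists open questions.

## 2 Problem Formulation

The customer's profile lies in a finite set $\mathcal S$ and has prior $\phi_0$. A customer with profile $x$ rejects product $u\in\mathcal U$ with probability $q_u(x)$, independently across periods. A purchase earns $R_u\in[0,1]$ and ends the process, so the expected one-period reward is

$$r_u(x)=R_u(1-q_u(x)).\tag{1}$$

Fix a rational discount factor $\beta\in(0,1)$. For a policy $\pi=(\pi_1,\pi_2,\dots)$, let

$$b_t(x)=\prod_{i\le t}q_{\pi_i}(x),\qquad V_\pi(x)=\sum_{t\ge1}\beta^{t-1}b_{t-1}(x)\,r_{\pi_t}(x).$$

The optimal value is $V^*=\sup_\pi\sum_x\phi_0(x)V_\pi(x)$. This is the problem of [15]. When we speak of *profile-dependent rewards*, we replace (1) by arbitrary numbers $r_u(x)\in[0,1]$, as is usual for POMDPs.

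A *response model* is a function $q:[0,1]^d\times\mathcal X\to[\underline q,1]$, where $\underline q>0$. It gives the probability that profile $x\in\mathcal X$ rejects a product with features $w$. The following assumption is in force throughout.

**Assumption 1**
(a) *For each $x$, the function $q(\cdot,x)$ is continuously differentiable.*
(b) *Profiles are encoded by finite strings. For rational $w$, the number $q(w,x)$ can be computed to $j$ bits in time polynomial in $j$ and the lengths of $w$ and $x$.*

An *instance* of the model lists finitely many profiles from $\mathcal X$, a prior, and products with features $w_u$ and rewards $R_u$. We set $q_u(x)=q(w_u,x)$. The instance may also contain up to two *free profiles*, whose probabilities $q_u(x)\in[\underline q,1]$ are listed explicitly. All data are rational, and $N$ denotes their total length.

To *solve* an instance is to compute $V^*$ within $\epsilon$. Finding an $\epsilon/2$-optimal policy suffices, since one can evaluate its first $O(\ln(1/\epsilon))$ periods. The model is *tractable* if its instances can be solved in time polynomial in $N$ and $1/\epsilon$.

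Enumeration solves every instance in time $N^{O(\ln(1/\epsilon))}$, so we need a finer tool than NP-hardness. Let $s_j$ be the infimum of those $s$ for which $j$-SAT on $\nu$ variables can be decided in time $O(2^{s\nu})$, and let $s_\infty=\sup_js_j$. The exponential time hypothesis (ETH) asserts that $s_3>0$. Its strong form (SETH) asserts that $s_\infty=1$ [8].

## 3 The Tractable Class of Distributions

Let $\ell=\ln q$. The *log-rank* of the model is

$$K=\dim\operatorname{span}\{\ell(w,\cdot)\mid w\in[0,1]^d\},$$

which may be infinite. Finite log-rank is the product form $q_u=\prod_{l=1}^Kf_l^{\zeta_{u,l}}$ of [15], with exponents of either sign allowed.

**Theorem 1** *If $K<\infty$, the model is tractable. For every $a>K/2+1$, an $\epsilon$-optimal policy can be found with $N^{O(1)}\epsilon^{-a}$ real arithmetic operations. Without free profiles, $a>K/2$ suffices. These statements also hold for profile-dependent rewards.*

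Our main result is a converse that applies to every model.

**Theorem 2** *Suppose that the instances of a model of log-rank $K$ can be solved in time $N^{O(1)}\epsilon^{-a}$, where $a\ge0$. Then*

$$a\ge s_\infty\,\frac{K-3}{2}.$$

*For $K=\infty$, the conclusion is that $s_\infty=0$. The theorem remains true if the probabilities of the free profiles must lie in the range of $q$.*

**Corollary 1** *Under ETH, a model is tractable if and only if its log-rank is finite.*

For analytic models, profile-dependent rewards can take the place of the free profiles.

**Theorem 3** *Let each $q(\cdot,x)$ be real analytic. Suppose that instances with profile-dependent rewards and no free profiles can be solved in time $N^{O(1)}\epsilon^{-a}$, where $a\ge0$. Then*

$$a\ge s_\infty\,\frac{K-5}{2+\ln\underline q/\ln\beta},$$

*with the same convention for $K=\infty$.*

The free profiles cannot simply be deleted from Theorem 2. Take $d=1$ and $\mathcal X=\{1,2,\dots\}$, and let $1-q(\cdot,x)$ be a bump of height $1/2$ supported on $[1/(x+1),1/x]$. The log-rank is infinite, but each product appeals to at most one profile. Group the products by that profile. Once the first $T=O(\ln(1/\epsilon))$ periods are divided among the groups, each group can be optimized separately by backward induction. Dynamic programming over subsets of periods finds the best division in time $3^TN^{O(1)}$, which is polynomial. Theorem 2 says that tractability of this kind never survives two more profiles.

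## 4 A Solution Method and Its Analysis

This section proves Theorem 1. The improvement over a grid comes from convexity: a convex function of $K$ variables can be approximated by about $\epsilon^{-K/2}$ affine functions. This rate is familiar from max-plus methods [5].

### 4.1 Dynamic Programming

Choose rational $w_1,\dots,w_K$ and profiles $x_1,\dots,x_K$ for which the matrix $(\ell(w_l,x_i))$ is nonsingular. Put $F(x)=(\ell(w_l,x))_{l\le K}$. Then

$$\ln q_u(x)=\zeta_u\cdot F(x),$$

where $\zeta_u$ is a fixed linear function of $(\ell(w_u,x_i))_{i\le K}$. Both factors are bounded by constants of the model. Each free profile requires one more coordinate, and in the rest of this section $K$ includes these coordinates.

The posterior is proportional to $\phi_0(x)e^{\gamma\cdot F(x)}$, where $\gamma$ is the sum of the vectors $\zeta_u$ of the rejected products. In the $\ell_1$ norm, the posterior is a Lipschitz function of $\gamma$, with constant $2\max_x\|F(x)\|$. The optimal value is a Lipschitz function of the posterior, with constant $1/(1-\beta)$.

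Hence $T=O(\ln(1/\epsilon))$ steps of value iteration, with $\gamma$ rounded to a grid of spacing proportional to $\epsilon$, have error at most $\epsilon$. This is the method of [15]. It runs in polynomial time with $O(\ln(N/\epsilon))$ bits of precision, which proves tractability.

For the sharper bound, we leave the posterior unnormalized. Let $J_0=0$ and

$$g_u(\gamma)=\sum_x\phi_0(x)r_u(x)e^{\gamma\cdot F(x)},\qquad J_t(\gamma)=\max_u\{g_u(\gamma)+\beta J_{t-1}(\gamma+\zeta_u)\}.$$

These functions are convex, and $0\le V^*-J_T(0)\le\beta^T/(1-\beta)$. Let $\Gamma_j$ be the set of sums of at most $j$ vectors $\zeta_u$. We need $J_t$ only on $\Gamma_{T-t}$.

### 4.2 Approximate Value Function

A finite set $P\subset\Re^{K+1}$ represents the function $[P](\gamma)=\max_{(p,c)\in P}(p\cdot\gamma+c)$. Unions of sets represent maxima of functions, and Minkowski sums represent sums. We use the following result of Arya, da Fonseca and Mount [2, Theorem 2].

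**Lemma 1** *Fix $K$ and $\iota>0$. Given sets $P,Q\subset\Re^{K+1}$ of at most $m$ points and $\delta\in(0,1/2)$, one can compute a set $P\oplus Q$ of $O(\delta^{-K/2})$ points in $O(m\ln(1/\delta)+\delta^{-K/2-\iota})$ operations. Its convex hull is within Hausdorff distance $\delta(1+\operatorname{diam}(P+Q))$ of the convex hull of $P+Q$.*

The cited theorem assumes full-dimensional hulls. Adding $K+1$ points very close to a point of each set ensures this, and accounts for the term $1$.

*Proof of the operation bound:* Let $G_u$ consist of the tangent planes of $g_u$ at those points $\gamma'$ of a grid of spacing $h$ that lie in a box of side $O(T)$ around $\Gamma_T$ and satisfy $\max_x\gamma'\cdot F(x)\le1$.

Every $\gamma\in\Gamma_T$ has $\max_x\gamma\cdot F(x)\le0$. For small $h$, its nearest grid point therefore qualifies, and the Hessian of $g_u$ is bounded on the segment between them. Thus $|g_u-[G_u]|=O(h^2)$ on $\Gamma_T$. The set $G_u$ has $O((T/h)^K)$ points, each of norm $O(T)$.

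Let $A_u(p,c)=\beta(p,\,c+p\cdot\zeta_u)$, so that $[A_uP](\gamma)=\beta[P](\gamma+\zeta_u)$. Define

$$P_0=\{0\},\qquad P_t=\{0\}\oplus\bigcup_u\,(G_u\oplus A_uP_{t-1}).$$

For a small constant $c_0>0$, the maps $A_u$ are uniform contractions in the norm $\|p\|+c_0|c|$. So, for small $\delta$, every set that arises has radius $O(T)$. Each use of $\oplus$ then changes the represented function on $\Gamma_T$ by $O(\delta T^2)$. Summing the discounted errors gives

$$|J_t-[P_t]|=O(h^2+\delta T^2)\quad\text{on }\Gamma_{T-t}.$$

In period $i$, choose the product that maximizes $g_u(\gamma)+\beta[P_{T-i}](\gamma+\zeta_u)$. This choice loses $O(\beta^i(h^2+\delta T^2))$. Take $h$ proportional to $\sqrt\epsilon$ and $\delta$ proportional to $\epsilon/T^2$. The policy is then $\epsilon$-optimal, and the work is $N^{O(1)}\epsilon^{-K/2-\iota}$ times a power of $\ln(1/\epsilon)$. ∎

## 5 Intractability of Large Log-Rank

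The argument has three parts. We first reduce satisfiability to a path problem in a small graph with a few large integer registers. Next we show that two profiles can force a policy to follow the edges of a graph. Finally, we store the registers in the posterior weights of profiles from the model. The last step uses only small perturbations of one periodic sequence of products, which is why it works in every model.

### 5.1 Register Graphs

A *register graph* of depth $J$ has layers $0,\dots,J$, with one node in the first layer and one in the last. Its $E$ edges, which may be parallel, join consecutive layers. Every node lies on a path from the first layer to the last.

There are registers $0,\dots,k$, all initially zero. Edge $e$ adds an integer $\Delta_e(i)\in[-D,D]$ to register $i$. We are also given a set $\mathcal T$ of *tests*. A path is *accepting* if, for each $(j,i)\in\mathcal T$, register $i$ is zero at layer $j$.

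The next lemma encodes truth assignments as integers, in the spirit of the lower bounds for subset sum and bicriteria paths in [1].

**Lemma 2** *Fix positive integers $k,g,C$, and consider a CNF formula with $\nu$ variables and at most $C\nu$ clauses. In time $2^{O(C\nu/g)}\nu^{O(1)}$, one can either refute the formula or construct a register graph that has an accepting path exactly when the formula is satisfiable. The graph has*

$$J=kg^2,\qquad E=O(2^{(C+1)\nu/g}),\qquad D=2^{\lceil\nu/k\rceil}.$$

*Proof:* Split the variables evenly into $k$ groups, each group into $g$ chunks, and the clauses into $g$ batches. A path makes $g$ passes, one for each batch. A pass has $k$ phases, one for each group. A phase has $g$ edges, each of which chooses an assignment to one chunk.

A node records which clauses of the current batch have been satisfied during the current pass. At the end of a pass, we keep only the edges that leave the whole batch satisfied, and direct them to a single node. We then delete nodes that lie on no complete path. If none remain, the formula is unsatisfiable.

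The registers make the passes agree. Number all phases consecutively from $1$. The assignment chosen in phase $l$ is the binary expansion of an integer $y_l<D$. During that phase, chunk by chunk, add $y_l$ to register $l\bmod(k+1)$. If $l>k$, also subtract $y_l$ from register $(l+1)\bmod(k+1)$, and test that register at the end of the phase.

If all earlier tests succeeded, the tested register was zero before phase $l-k$, received $y_{l-k}$ in that phase, and was next touched in phase $l$. So the test succeeds exactly when $y_l=y_{l-k}$. Accepting paths therefore correspond to single assignments that satisfy every batch. ∎

### 5.2 Guiding the Policy

Let $A$ and $B$ be two profiles, which we call *guides*, and fix numbers $\kappa_A,\kappa_B$ and $\mu>0$. The *step* of product $u$ is $\psi_u=\frac12\ln(q_u(B)/q_u(A))$. The *position* of a policy after $t$ periods is

$$z_t=\psi_{\pi_1}+\dots+\psi_{\pi_t}=\tfrac12\ln\big(b_t(B)/b_t(A)\big).$$

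We say that $u$ is *tuned to* $m=(m_A,m_B)$ if

$$r_u(x)=\kappa_x(1-\beta q_u(x))-m_x\Big(1-\beta\sqrt{q_u(A)q_u(B)}\Big),\qquad x\in\{A,B\}.\tag{2}$$

It has *address* $z$ if it is tuned to $(\mu e^z,\mu e^{-z})$.

The following lemma shows that the guides penalize a product exactly when it is offered away from its address. It combines the tangent-plane construction of scoring rules [16] with potential-based rewards [12].

**Lemma 3** *If every product $u$ has an address $z(u)$, then every policy satisfies*

$$V_\pi(A)+V_\pi(B)=\kappa_A+\kappa_B-2\mu-\sum_{t\ge1}\beta^{t-1}\lambda_t,$$

*where*

$$\lambda_t=2\mu\Big(1-\beta\sqrt{q_{\pi_t}(A)q_{\pi_t}(B)}\Big)\sqrt{b_{t-1}(A)b_{t-1}(B)}\;\big[\cosh(z(\pi_t)-z_{t-1})-1\big].$$

*Proof:* Let $U_t=\kappa_Ab_t(A)+\kappa_Bb_t(B)-2\mu\sqrt{b_t(A)b_t(B)}$. For every $z$,

$$e^zb_t(A)+e^{-z}b_t(B)=2\sqrt{b_t(A)b_t(B)}\,\cosh(z-z_t).\tag{3}$$

Together with (2), this gives

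$$b_{t-1}(A)r_{\pi_t}(A)+b_{t-1}(B)r_{\pi_t}(B)=U_{t-1}-\beta U_t-\lambda_t.$$

Multiply by $\beta^{t-1}$ and sum over $t$. ∎

### 5.3 Block Systems

Each edge of a register graph will become a block of $L$ products. We now list what is required of these blocks.

A *block system* has a finite set $M$ of *memory profiles*, guides $A,B\notin M$, and constants $L$, $\kappa_A$, $\kappa_B$, $\rho\in(0,1)^M$ and $\alpha\in\Re^M$. It assigns products $u_1,\dots,u_L$ to every parameter

$$p=(\theta,v,f,\xi,m)\in\Re\times\Re^M\times\Re^M\times\Re\times\Re^2$$

in a neighborhood of zero. Here $\theta$ will label an edge, $v$ will update the registers, $f$ is a payment, and $\xi$ adjusts the final position. Write $Z_j(p)=\psi_{u_1}+\dots+\psi_{u_j}$, with $Z_0=0$. For a system with *drift* $\tau$, we require the following.

- **(B1)** For each $x\in M$,
$$\beta^L\prod_{j}q_{u_j}(x)=\rho_xe^{v(x)},\qquad \sum_j\beta^{j-1}r_{u_j}(x)\prod_{i<j}q_{u_i}(x)=\alpha_x\big(1-\rho_xe^{v(x)}\big)+f(x).$$
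- **(B2)** Product $u_j$ is tuned to $(m_Ae^{Z_{j-1}},m_Be^{-Z_{j-1}})$.
- **(B3)** The functions $Z_j$ are continuously differentiable, $Z_L(p)=Z_L(0)+\xi$, and $\partial Z_j/\partial\theta\ne0$ at $p=0$ for $0<j<L$.
- **(B4)** The *nominal positions* $\bar z_{iL+j}=iZ_L(0)+Z_j(0)$, for $i\ge0$ and $0\le j<L$, are distinct and satisfy $|\bar z_t|\le\tau t$.
- **(B5)** With $\bar\rho=\max_x\rho_x$, we have $\beta^L\prod_j\sqrt{q_{u_j}(A)q_{u_j}(B)}\ge\bar\rho$.
- **(B6)** The constants, and the block for a given $p$, can be computed to $j$ bits in time polynomial in $j$.

The nominal positions form $L$ arithmetic progressions with a common nonzero difference. Their mutual distances are therefore bounded below by a positive constant.

**Lemma 4** *Let $n\ge1$.*

(a) *If $K\ge n+1$, then for every $\tau>0$ there is a block system with drift $\tau$, rewards of the form (1), $n$ memory profiles from $\mathcal X$, and free guides whose probabilities lie in the range of $q$.*

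(b) *If the model is analytic and $K\ge n+3$, there is a block system with drift $\frac12\ln(1/\underline q)$, profile-dependent rewards, and $n$ memory profiles and both guides from $\mathcal X$.*

We defer the proof to Section 5.5.

### 5.4 The Reduction

**Lemma 5** *Fix a block system with $n=k+2$ memory profiles and rational drift $\tau$, and fix $J$. From a register graph of depth $J$, one can compute an instance and numbers $V_0$ and $\epsilon$, where*

$$1/\epsilon=O\big((E^8D^2)^{1+\tau/\ln(1/\beta)}\big).$$

*If the graph has an accepting path, then $V^*\ge V_0-\epsilon$. Otherwise, $V^*\le V_0-4\epsilon$. The running time is polynomial in $E+\ln D$, with degree independent of $J$.*

*Proof:* All constants in this proof depend only on the block system and $J$.

*Construction.* Extend the graph by a chain of edges with zero increments, so that complete paths have $T/L$ edges. We fix $T$ at the end. Choose small positive constants $\theta_0,c_1,c_2$, in this order, and set

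$$\eta=c_1/E,\qquad\delta=\eta/E,\qquad\mu=\eta\exp(-\tau T-1),\qquad\omega=c_2\mu\delta^2.$$

Number the nodes of each layer, and the edges entering each layer, starting from $0$. All these numbers are less than $E$. Give node number $l$ of layer $j$ the address $\bar z_{jL}+l\delta$.

Write $M=\{x_*,x_0,\dots,x_k\}$. Suppose that edge $e$ has number $l$, enters layer $j$, and leads from address $z$ to address $z'$. Its parameter $p_e$ is given by

$$\theta_e=\theta_0l/E,\qquad\xi_e=z'-z-Z_L(0),\qquad m_e=\mu\,(\exp z,\ \exp(-z)),$$

$$v_e(x_i)=\eta\,\Delta_e(i)/D,\qquad v_e(x_*)=0,$$

$$\rho_{x_i}^{j-1}f_e(x_i)=-\eta\exp(v_e(x_i))\,\mathbf 1\{(j,i)\in\mathcal T\},$$

$$\rho_{x_*}^{j-1}f_e(x_*)=\eta\,\big|\{i:(j,i)\in\mathcal T\}\big|+\eta\sum_{(j',i)\in\mathcal T,\ j'\ge j}v_e(x_i).$$

The payments vanish for $j>J$, and $\|m_e\|_\infty\le\eta$ by (B4). Hence every component of $p_e$ other than $\theta_e$ is $O(\eta)$, uniformly in $T$, and the block for $p_e$ exists.

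Replace $e$ by a chain of $L$ arcs carrying the products of this block. Give the interior nodes of the chain the addresses $z+Z_i(p_e)$, for $0<i<L$. By (B2), each product has the address of the node that its arc leaves. By (B3), its step leads to the address of the node that its arc enters.

The instance consists of all these products. Its prior is proportional to $1$ on each guide and to $\omega$ on each memory profile. Up to the factor $2+n\omega$, the objective is

$$V_\pi(A)+V_\pi(B)+\omega W_\pi,\qquad\text{where }W_\pi=\sum_{x\in M}V_\pi(x).$$

*Separation of addresses.* We claim that distinct nodes have addresses at least $\delta$ apart. A node reached after $t$ arcs has address within $O(\theta_0+\eta)$ of $\bar z_t$, which settles the case of different $t$. Nodes in the same original layer are separated by construction. Two interior nodes with the same $t$ belong to edges whose labels $\theta_e$ differ by at least $\theta_0/E$. By (B3), their addresses differ by $\Omega(\theta_0/E)-O(\eta)$, and this exceeds $\delta$ when $c_1$ is small.

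*Legal policies.* Call a policy *legal* if its first $T$ products trace a complete path $e_1,e_2,\dots$. Put $Y_j=v_{e_1}+\dots+v_{e_j}$. Then $Y_j(x_*)=0$, and $Y_j(x_i)$ is $\eta/D$ times the content of register $i$. Also $\|Y_j\|_\infty\le J\eta\le1$.

By (B1), block $j$ contributes to $V_\pi(x)$ the amount

$$\alpha_x\big[\rho_x^{j-1}\exp Y_{j-1}(x)-\rho_x^{j}\exp Y_j(x)\big]+\rho_x^{j-1}\exp(Y_{j-1}(x))\,f_{e_j}(x).$$

The bracketed terms telescope. Substituting the payments, we obtain

$$W_\pi=\sum_{x\in M}\alpha_x-\eta\sum_{(j,i)\in\mathcal T}\big[\exp Y_j(x_i)-1-Y_j(x_i)\big]+O(\beta^T).\tag{4}$$

The sum over tests is zero for an accepting path. For any other path it is at least $\eta^2/(3D^2)$, because $\exp y-1-y\ge y^2/3$ on $[-1,1]$.

A legal policy has $\lambda_t=0$ for $t\le T$. Suppose that it then repeats its last product, whose address is $z_{T-1}$. Since $b_t$ is nonincreasing in $t$, equation (3) gives, for $t>T$,

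$$\lambda_t\le\mu\big[\exp(z_{T-1})\,b_{T-1}(A)+\exp(-z_{T-1})\,b_{T-1}(B)\big]\le2\mu.$$

Its total loss in Lemma 3 is therefore $O(\mu\beta^T)$.

*Other policies.* Suppose that $\pi$ first leaves the graph in period $t\le T$. Let $\pi'$ be a legal policy with the same first $t-1$ products, and put $i=\lfloor(t-1)/L\rfloor$. By (B1),

$$W_\pi-W_{\pi'}\le\frac{\beta^{t-1}}{1-\beta}\sum_{x\in M}b_{t-1}(x)\le\frac{3n}{1-\beta}\,\bar\rho^{\,i}.$$

On the other hand, $|z(\pi_t)-z_{t-1}|\ge\delta$. Lemma 3 and (B5) give

$$\beta^{t-1}\lambda_t\ge\mu\delta^2(1-\beta)(\beta\underline q)^L\,\bar\rho^{\,i}.$$

For small $c_2$, this loss exceeds $\omega(W_\pi-W_{\pi'})$. Thus every policy has objective at most $\kappa_A+\kappa_B-2\mu+\omega W_{\pi'}$ for some legal $\pi'$.

*The gap.* Let $U=\kappa_A+\kappa_B-2\mu+\omega\sum_x\alpha_x$. If there is an accepting path, (4) shows that the optimum is at least $U-O(\mu\beta^T)$. If there is none, the optimum is at most

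$$U-\frac{\omega\eta^3}{3D^2}+O(\mu\beta^T).$$

The middle term has size $\Theta(\mu E^{-7}D^{-2})$. Let $T\ge JL$ be the least multiple of $L$ with $\beta^T\le c_3E^{-7}D^{-2}$. For a small constant $c_3$, the error terms are then a small fraction of the middle term. Moreover,

$$1/\mu=O\big(E\,(E^7D^2)^{\tau/\ln(1/\beta)}\big).$$

Take $V_0=U/(2+n\omega)$, and let $\epsilon$ be one fifth of $\omega\eta^3/(3D^2(2+n\omega))$.

Finally, round all data to $O(\ln(1/\epsilon))$ bits, using (B6). The value of a policy is Lipschitz in the features, probabilities, rewards and prior, uniformly over policies. Rounding therefore preserves the stated inequalities. There are at most $LE+T$ products, which gives the running time. ∎

We can now prove Theorems 2 and 3.

*Proof:* For Theorem 2, take any integer $k$ with $1\le k\le K-3$. Combine Lemma 2, Lemma 4(a), Lemma 5 and the supposed algorithm. This decides formulas with $\nu$ variables and $C\nu$ clauses in time

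$$\nu^{O(1)}\,2^{O(C\nu/g)}\,2^{(2a/k)(1+\tau/\ln(1/\beta))\nu},$$

where the constant in $O(C\nu/g)$ does not depend on $g$.

We now use the sparsification lemma [9]. For every $j$ and $\iota>0$, there is a $C$ such that any $j$-CNF can be written, in time $2^{\iota\nu}\nu^{O(1)}$, as a disjunction of at most $2^{\iota\nu}$ formulas on the same variables, each with at most $C\nu$ clauses. Letting $g\to\infty$ and then $\iota\to0$, we obtain

$$s_j\le\frac{2a}{k}\Big(1+\frac{\tau}{\ln(1/\beta)}\Big)\qquad\text{for every }j.$$

Theorem 2 follows as $\tau\to0$. For Theorem 3, use Lemma 4(b) with $1\le k\le K-5$, and let the rational number $\tau$ decrease to $\frac12\ln(1/\underline q)$. In either case, there is nothing to prove if no such $k$ exists. ∎

### 5.5 Proof of Lemma 4

*Proof of (a):* We construct a nominal block and then perturb it.

*Features.* Choose $n+1$ profiles on which the vectors $\ell(w,\cdot)$ span $\Re^{n+1}$. Their differences span at least $n$ dimensions, and these differences are integrals of directional derivatives. Hence there are a set $M$ of $n$ profiles, interior points $w_1,\dots,w_n$, and directions $\dot w_1,\dots,\dot w_n$ for which the matrix

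$$\big(\dot w_i\cdot\nabla\ell(w_i,x)\big)_{i\le n,\ x\in M}\tag{5}$$

is nonsingular.

The map $y\mapsto\sum_i\ell(w_i+y_i\dot w_i,\cdot)$ is then a local diffeomorphism into the nonpositive orthant of $\Re^M$. After a small perturbation, we may assume that all $w_i$ and $\dot w_i$ are rational, and that the numbers

$$\varrho_x=\beta^n\prod_iq(w_i,x),\qquad x\in M,$$

are distinct and less than $\beta^n$.

The nominal block consists of $2n+2$ copies of the word $w_1\cdots w_n$, with every reward equal to $1/2$. Thus $L=n(2n+2)$ and $\rho_x=\varrho_x^{2n+2}$. Let $\alpha_x$ be the value, for profile $x$, of repeating this block forever.

*Rewards.* Let $P_j(x)$ be the discounted probability that $x$ buys in period $j$ of the nominal block. Define $\Lambda:\Re^L\to\Re^M\times\Re$ by

$$\Lambda h=\Big(\sum_jh_jP_j,\ \sum_jh_j\Big).$$

Consider vectors that take constant values $c_0,\dots,c_n$ on $n+1$ consecutive copies of the word and vanish elsewhere. Up to nonzero factors, $\Lambda$ sends such a vector to the values of the polynomial $\sum_ic_iz^i$ at the $n+1$ distinct points $\varrho_x$ and $1$. So $\Lambda$ is bijective on this subspace. Let $H$ be the subspace belonging to the first $n+1$ copies.

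For $0<j<L$, one of the sets $\{1,\dots,j\}$ and $\{j+1,\dots,L\}$ contains $n+1$ whole copies. Take a coordinate vector in the other set, and cancel its image under $\Lambda$ using those copies. The result is a vector in $\ker\Lambda$ whose first $j$ entries sum to $\pm1$.

Finitely many proper subspaces cannot cover $\ker\Lambda$. Hence some $\chi\in\ker\Lambda$ satisfies

$$\chi_1+\dots+\chi_j\ne0,\qquad0<j<L.\tag{6}$$

This condition is open, so we may take $\chi$ to be the projection along $H$ of a rational vector $\chi^0$.

*Guides.* Let $x^\circ$ maximize $\varrho_x$. Its column in (5) is nonzero, so some $w_i$ does not maximize $q(\cdot,x^\circ)$. The interval

$$I=\big(\varrho_{x^\circ}^{1/n}/\beta,\ \max_wq(w,x^\circ)\big)$$

is therefore nonempty. It lies in the range of $q(\cdot,x^\circ)$, because its left endpoint is a geometric mean of values of that function.

With $r_u=R(1-q_u)$ and $m=0$, equation (2) has the solution

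$$q_u(x)=\frac{R-\kappa_x}{R-\beta\kappa_x},\qquad\text{for which}\quad\frac{\partial\ln q_u(x)}{\partial R}=\frac{(1-\beta)\kappa_x}{(R-\kappa_x)(R-\beta\kappa_x)}.$$

As $\kappa_x$ increases from $0$ to $R$, the first expression decreases from $1$ to $0$, and the second strictly increases. Choose distinct rationals $\kappa_A,\kappa_B\in(0,1/2)$ so that, at $R=1/2$, both probabilities lie in $I$ and the step has absolute value at most $\tau$.

At this point the Jacobian of (2) in $(q_u(A),q_u(B))$ is diagonal, with nonzero entries $\beta\kappa_x-R$. So (2) determines both probabilities as smooth functions of $(R,m)$ near $(1/2,0)$, with values in $I$. The resulting step $\Psi(R,m)$ satisfies

$$\Psi(1/2,0)\ne0,\qquad\partial_R\Psi(1/2,0)\ne0.$$

*Perturbation.* Given $p$, we look for a block of the following form. The first copy of the word has features $w_i+y_i\dot w_i$, and the other copies keep their nominal features. The rewards are

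$$R_j=\tfrac12+\theta\chi^0_j+h_j,\qquad h\in H.$$

The probabilities of the guides are determined, one period after another, by (B2).

It remains to impose (B1) and $Z_L=L\Psi(1/2,0)+\xi$. These are $2n+1$ continuously differentiable equations in the $2n+1$ unknowns $(y,h)$. They hold when $p$, $y$ and $h$ all vanish.

The first $n$ equations do not involve $h$, so the Jacobian at the origin is block triangular. Its diagonal blocks are the matrix (5) and $\Lambda|_H$, up to nonzero scalings of the equations. The implicit function theorem therefore gives a continuously differentiable solution near $p=0$.

Along the $\theta$-axis we have $y=0$ and $m=0$. Differentiating the remaining equations at the origin shows that $\partial R/\partial\theta$ lies in $(\chi^0+H)\cap\ker\Lambda=\{\chi\}$. Consequently,

$$\frac{\partial Z_j}{\partial\theta}(0)=\partial_R\Psi(1/2,0)\,(\chi_1+\dots+\chi_j),$$

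and (6) gives (B3). Property (B4) holds because $\bar z_t=t\,\Psi(1/2,0)$. Property (B5) holds because the probabilities of the guides lie in $I$.

For (B6), compute each implicit function by the iteration that subtracts $Q$ times the current residual. Here $Q$ is a fixed rational approximation to the inverse Jacobian at the base point. In a small neighborhood this iteration contracts by a factor of $1/2$, so it gains one bit per step. Residuals can be evaluated in polynomial time by Assumption 1(b). ∎

*Proof of (b):* Construct a word as above for a set $M^+$ of $n+2$ profiles. Let $A$ and $B$ be the two with the largest $\varrho_x$, and let $M$ consist of the rest.

The columns of $A$ and $B$ in (5) differ. Hence the analytic function

$$(w,\dot w)\mapsto\dot w\cdot\nabla\big(\ell(w,B)-\ell(w,A)\big)$$

is nonzero on a dense open set. Perturb the word so that this function is nonzero at every letter.

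Take two copies of the word, so that $L=2(n+2)$. Moving the letters along their directions varies their $L$ steps independently. Since $\varrho_A\ne\varrho_B$, we have $Z_L\ne0$. Nominal positions therefore coincide only on a locally finite union of hyperplanes $Z_j-Z_{j'}=iZ_L$, where $0\le j'<j<L$ and $i$ is an integer.

A further small rational perturbation avoids these hyperplanes. It defines the nominal block, and we let $\rho_x=\beta^L\prod_{j\le L}q(w_j,x)$. Every step has absolute value at most $\frac12\ln(1/\underline q)$, so (B4) holds. Property (B5) holds for all nearby blocks, by the choice of $A$ and $B$.

Let $\Lambda:\Re^L\to\Re^{M^+}$ be the derivative at zero of $y\mapsto\sum_j\ell(w_j+y_j\dot w_j,\cdot)$. It is bijective on vectors supported in either half of the block. Let $H$ correspond to the first half.

For $0<j\le L/2$, perturb the first letter and cancel the effect using the second half. For $L/2<j<L$, perturb the last letter and cancel using the first half. In both cases we get a vector in $\ker\Lambda$ along which $Z_j$ has nonzero derivative. As before, one vector $\chi\in\ker\Lambda$ works for all $j$, and we may take it to be the projection along $H$ of a rational $\chi^0$.

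By the implicit function theorem, we can choose $y\in\theta\chi^0+H$ so that $\sum_j\ell(w_j+y_j\dot w_j,\cdot)$ changes by $v$ on $M$, by $-\xi$ at $A$, and by $\xi$ at $B$. This gives (B3) and the first half of (B1).

Set $\kappa_A=\kappa_B=\alpha_x=1/2$. Define the rewards of the guides by (B2), and for $x\in M$ put

$$r_{u_j}(x)=\tfrac12(1-\beta q_{u_j}(x))+f(x)\mathbf 1\{j=1\}.$$

These rewards lie in $(0,1)$ for small $p$. The second half of (B1) follows by telescoping, and (B6) follows as in part (a). ∎

## 6 Applications

In targeted advertising, purchase probabilities are commonly modeled as $\sigma(w\cdot x)$, where $w,x\in[0,1]^d$ are rational features of the product and the customer. We take the link $\sigma:[0,d]\to[0,1)$ to be analytic on a neighborhood of its domain and computable in polynomial time. The following result concerns exactly the problem of [15], with rewards of the form (1) and no free profiles.

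**Corollary 2** *Fix $d\ge3$ and assume ETH. The sequencing problem with link $\sigma$ can be solved in time polynomial in $N$ and $1/\epsilon$ if and only if $\ln(1-\sigma)$ is a polynomial.*

*Proof:* Let $\varphi=\ln(1-\sigma)$. If $\varphi$ is a polynomial of degree $j$, the log-rank is at most $\binom{d+j}{j}$, and Theorem 1 applies.

Otherwise, consider the one-dimensional model $\ell(w,x)=\varphi(wx)$. If its span were finite-dimensional, it would contain every derivative in $w$ at $w=0$, namely the functions $\varphi^{(j)}(0)x^j$. Infinitely many of these are nonzero, so the log-rank is infinite.

Embed this model in the first coordinate. The second and third unit vectors can serve as free profiles, because $w_2$ and $w_3$ set their rejection probabilities to any values in the range of the one-dimensional model. A grid search finds suitable $w_2$ and $w_3$, to sufficient accuracy, in time polynomial in $1/\epsilon$. Theorem 2 completes the proof. ∎

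Thus the logit, probit and nonconstant linear links are intractable with three features.

The noisy-OR application of [15] corresponds to a polynomial of degree one, such as $q(w,x)=2^{-w\cdot x}$ with $x\in\{0,1\}^d$. Theorem 1 attains any exponent above $d/2$. Under SETH, no exponent below $(d-5)/2$ is possible. To see this, apply Theorem 2 to the first $d-2$ unit vectors, and use the last two as free profiles.

The dichotomy also extends to Bayesian experimentation. Fix a family of experiments with a common finite set of outcomes $y$. Suppose that each likelihood $\mathcal P(y\mid w,x)$ is an analytic response model. An instance has a finitely supported prior and finitely many actions. Each action performs an experiment, earns a profile-dependent reward, and specifies which outcomes end the process. Only the outcomes are observed.

**Corollary 3** *Under ETH, the optimal discounted value can be computed within $\epsilon$ in time polynomial in $N$ and $1/\epsilon$ if and only if the experiments form a finite-dimensional exponential family,*

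$$\mathcal P(y\mid w,x)=\exp\big(\zeta(w,y)\cdot F(x)\big).$$

*Proof:* For such a family, the grid method of Section 4.1 applies, with one successor $\gamma+\zeta(w,y)$ for each continuing outcome. Otherwise, some single outcome has infinite log-rank. Let all other outcomes end the process, and apply Theorem 3. ∎

## 7 Conclusion

The low-dimensional structure identified in [15] determines the complexity of the sequencing problem. Once two arbitrary profiles are allowed, it is necessary for tractability in every smooth response model under ETH. Under SETH, its dimension fixes the best exponent of the accuracy up to an additive constant.

We do not know the exact value of that constant, or whether logit responses remain intractable with one or two features and no free profiles. Our reductions also use outcomes that end the process, and it remains open whether Corollary 3 holds without them.
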